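# ALMOST SURE SUPERLINEAR CONVERGENCE FOR REGULARIZED SUMS OF A COMPACT LINEAR AND A MAXIMAL MONOTONE MAPPING IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inclusion $b\in x+Ax+Bx$ is studied in an infinite-dimensional Hilbert space. Here $A\ne0$ is a bounded linear monotone operator with a singular value expansion, $B$ is an arbitrary maximal monotone mapping, and $b$ carries Gaussian noise satisfying a polynomial nondegeneracy condition. Cost is the number $N$ of evaluations of the resolvent $(I+B)^{-1}$. We prove that a randomized method converging R-superlinearly, almost surely for every $B$, exists if and only if $A$ is compact. The error $N^{-(1/2-o(1))N}$ is attainable if and only if the singular values of $A$ are $t$-summable for every $t>2$, and the exponent $1/2$ cannot be improved. No differentiability or semismoothness is assumed. Applications are given to variational inequalities, convex minimization and image restoration.

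*Mathematics Subject Classification:* 47H05, 47J25, 65J15, 65Y20, 90C53.

*Keywords:* Monotone, superlinear convergence, secant method, Schatten class, image restoration.

## 1. Introduction

Throughout, $H$ is a separable, infinite-dimensional real Hilbert space. A set-valued mapping $B$ on $H$ is *monotone* when $\langle u-v,x-y\rangle\ge0$ for all $u\in Bx$ and $v\in By$. It is *maximal monotone* when it also has no proper monotone extension. Its resolvent $J=(I+B)^{-1}$ is then defined on all of $H$, and $2J-I$ is nonexpansive.

Given such a $B$, a bounded linear monotone operator $A$ and $b\in H$, we consider the problem
$$\text{find } x^*\in H\quad\text{such that}\quad b\in x^*+Ax^*+Bx^*. \tag{1.1}$$
It has exactly one solution. After division by $\mu>0$, the anchored inclusion $0\in\mu(x-u)+Ax+Bx$ takes this form. If $B$ is a normal cone, (1.1) is a variational inequality. If $A=\mathcal K^*\mathcal K$ for a blurring operator $\mathcal K$ and $B$ is the subdifferential of a penalty, it is a restoration problem, and $b$ contains the measurement noise.

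The splitting methods of Lions and Mercier [14] solve (1.1) at a linear rate. For general contractions, Jang and Ryu [12] showed that even derivatives of any fixed order do not improve the worst-case linear rate of deterministic methods when the dimension is unrestricted.

Adamu *et al.* [1] proposed an inertial Halpern-type forward-backward method for sums of monotone mappings and tested it on blurred images with random noise. Their reason for using inertia is that monotone mappings need not be differentiable, so that Newton-type methods appear to be unavailable.

The existing superlinear theory does require regularity. Winther [21] treated linear equations that are compact perturbations of the identity. Griewank [10] analysed Broyden's method [5] for differentiable equations in Hilbert spaces. Semismooth Newton methods [11, 16, 20] need semismoothness, which must be verified for the mapping at hand. The scheme of Themelis and Patrinos [18] is superlinear under regularity assumptions at its limit. Jiang and Mokhtari obtained the following global estimate.

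**Theorem 1.1** ([13]). *Let $F:\mathbb R^d\to\mathbb R^d$ be $\mu$-strongly monotone and $L_1$-Lipschitz, with $L_2$-Lipschitz Jacobian and zero $z^*$. The quasi-Newton proximal extragradient method, with initial matrix $B_0$, satisfies*
$$\|z_k-z^*\|^2\le\Big(1+\frac{\mu}{16L_1}\sqrt{k/M}\Big)^{-k}\|z_0-z^*\|^2,$$
*where $M=O\big(\|B_0-DF(z^*)\|_F^2/L_1^2+L_2^2\|z_0-z^*\|^2/(\mu L_1)\big)$.*

We show that noise in the data can replace every regularity assumption on $B$, even in infinite dimensions, and we determine for which $A$ this happens. Suppose that
$$Ax=\sum_{j\ge1}\lambda_j\langle x,e_j'\rangle e_j,\qquad \lambda_1\ge\lambda_2\ge\dots\ge0,\quad\lambda_1>0, \tag{1.2}$$
where $\{e_j\}$ and $\{e_j'\}$ are orthonormal sequences. Every nonzero compact operator has this form. Suppose also that, for some $\bar b\in H$, $c_0>0$ and $C_0>0$,
$$b=\bar b+\sum_{j\ge1}\sigma_j\gamma_je_j,\qquad\sum_j\sigma_j^2<\infty,\qquad\sigma_j\ge c_0(\lambda_j/j)^{C_0}, \tag{1.3}$$
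where the $\gamma_j$ are independent standard Gaussian variables.

A *method* is a measurable, possibly randomized, procedure that knows $A$ and $b$ and evaluates $J$ at adaptively chosen points. After $N$ evaluations it has an output $x^{(N)}$, with error $\varepsilon_N=\|x^{(N)}-x^*\|$. A rate is *attainable* if a single method achieves it almost surely for each maximal monotone $B$.

**Theorem 1.2.** *Let $A$ be monotone and satisfy (1.2), and let $b$ satisfy (1.3).*

(i) *The rate $\varepsilon_N^{1/N}\to0$ is attainable if and only if $A$ is compact.*

(ii) *The rate $\varepsilon_N=O(N^{-\alpha N})$ is attainable for some $\alpha>0$ if and only if $\sum_j\lambda_j^t<\infty$ for some finite $t>0$.*

(iii) *The rate $\varepsilon_N\le N^{-(1/2-o(1))N}$ is attainable if and only if $\sum_j\lambda_j^t<\infty$ for every $t>2$.*

(iv) *The rate $\varepsilon_N=O(N^{-\alpha N})$ is not attainable for any $\alpha>1/2$.*

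The main assertion is the sufficiency in (iii). There the algorithm may work on a subspace whose dimension exceeds every power of $N$, so it cannot compute a Jacobian by finite differences. It reveals $b$ to itself gradually and uses occasional secant updates to track a martingale of smoothed Jacobians. The key step, Lemma 3.6, bounds the linearization error at the adaptively generated iterates with only logarithmic dependence on the dimension.

Several ideas are borrowed. The projected matrix update follows the online-learning approach of [13]. Square summability of affine approximation errors over scales is the theme of Dorronsoro's theorem [8]. Revealing a random point through decreasing Gaussian noise is the device behind stochastic localization [9]. Perturbing an arbitrary instance is the viewpoint of smoothed analysis [17], which Cortild and Cartis [6] have applied to continuous optimization.

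**Remark 1.3.** Only evaluations of $J$ are counted; linear algebra is exact and free. The lower bounds concern this one resolvent, not the whole family $(I+\lambda B)^{-1}$. The rates are asymptotic, and the constants have not been tuned for computation.

## 2. Preliminaries

Standard facts about monotone mappings are taken from [2].

**Remark 2.1.** We write $\kappa=1+2\lambda_1$, $R=(I+A+B)^{-1}$ and $\Lambda x=\sum_j\lambda_j\langle x,e_j\rangle e_j$. The Hilbert–Schmidt norm is $\|\cdot\|_2$. Since $A+B$ is maximal monotone, $R$ is defined everywhere and $x^*=Rb$. Monotonicity of $B$ gives
$$\langle c-c',d\rangle\ge\|d\|^2+\langle Ad,d\rangle,\qquad d=Rc-Rc'. \tag{2.1}$$
In particular, $R$ is nonexpansive.

**Lemma 2.2** (Peaceman–Rachford iteration, cf. [14]). *Given $c,x\in H$ and $r>0$, one can compute a point within $r$ of $Rc$ using at most $C_\kappa\big(1+\log^+(\|x-Rc\|/r)\big)$ evaluations of $J$.*

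*Proof.* Start from $z=c-Ax$ and iterate
$$z\leftarrow(2I+A)^{-1}\big(2c-A(2J-I)z\big).$$
Since $\|(2I+A)v\|^2\ge4\|v\|^2+\|Av\|^2$, this map is a contraction with factor $\lambda_1/\sqrt{4+\lambda_1^2}$. Its fixed point is $z^c=c-ARc$. From $Jz=R(z+AJz)$ we obtain
$$\|Jz-Rc\|\le\|z+AJz-c\|\le\kappa\|z-z^c\|.$$
Stop when the middle term is at most $r$, and return $Jz$. □

**Lemma 2.3** ([3]). *Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$.*

(i) *For smooth Lipschitz $u:\mathbb R^m\to\mathbb R^m$, one has $\mathbb E\|u(\xi)-\mathbb Eu(\xi)\|^2\le\mathbb E\|Du(\xi)\|_2^2$.*

(ii) *The density of the law of $\xi+v$ with respect to that of $\xi$ has second moment $e^{\|v\|^2}$. The total variation distance between these laws is at most $\|v\|$.*

(iii) *If $b$ satisfies (1.3) and $v=\sum_j\sigma_jv_je_j$ with $\sum_jv_j^2<\infty$, then the laws of $b$ and $b+v$ have the same null sets.*

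**Lemma 2.4** (a form of Girsanov's theorem). *Let $\xi_1,\dots,\xi_S$ be independent standard Gaussian vectors. Let $v_l$ be a function of $\xi_1,\dots,\xi_{l-1}$, with $\sum_l\|v_l\|^2\le\epsilon^2\le1$. For measurable $0\le Y\le Y_*$,*
$$\mathbb EY(\xi_1+v_1,\dots,\xi_S+v_S)\le5\,\mathbb EY(\xi_1,\dots,\xi_S)+Y_*e^{-1/(2\epsilon^2)}.$$

*Proof.* Put $X=\sum_l\langle v_l,\xi_l\rangle$ and $Z=\exp(-X-\frac12\sum_l\|v_l\|^2)$. Successive conditioning gives $\mathbb E[ZY(\xi+v)]=\mathbb EY(\xi)$ and $\mathbb Ee^{tX}\le e^{t^2\epsilon^2/2}$. Hence $\mathbb P(X>1)\le e^{-1/(2\epsilon^2)}$. On $\{X\le1\}$ we have $Z\ge e^{-3/2}>1/5$. □

Fix $m$ with $\lambda_{m+1}\le1/2$. Let $E=\operatorname{span}\{e_1,\dots,e_m\}$, let $P$ be the orthogonal projection onto $E$, and put
$$Q=I-P,\qquad\mathcal E=\sum_{j\le m}\lambda_j^2 .$$
Let $\mathcal C$ be the set of operators $I-PAX$ on $E$, where $X:E\to H$ is linear and
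$$\langle v,Xv\rangle\ge\|Xv\|^2+\langle AXv,Xv\rangle\qquad(v\in E). \tag{2.2}$$
This set does not depend on $B$. For $c\in H$, $v\in E$ and $s>0$, define
$$f(v)=v-PAR(v+Qc),\qquad f_s(v)=\mathbb Ef(v+s\xi), \tag{2.3}$$
where $\xi$ is standard Gaussian in $E$.

**Lemma 2.5.** *The set $\mathcal C$ is compact and convex and contains $I$. Every $W\in\mathcal C$ satisfies*
$$\|W\|\le\kappa,\qquad\|W^{-1}\|\le\kappa,\qquad\|W-I\|_2^2\le\mathcal E.$$
*The map $f_s$ is a smooth bijection of $E$ with $Df_s(v)\in\mathcal C$ for all $v$. Both $f_s$ and its inverse are $\kappa$-Lipschitz, and $\|f_s(v)-f(v)\|\le\kappa s\sqrt m$.*

*Proof.* The right side of (2.2) is convex in $X$, and (2.2) implies $\|X\|\le1$. The admissible $X$ therefore form a weakly compact convex set containing $0$. This proves the assertions about $\mathcal C$, except the bound on $W^{-1}$.

For $W=I-PAX$, the inequality $\|QA\|\le1/2$ gives
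$$\langle Wv,Xv\rangle\ge\|Xv\|^2+\langle QAXv,Xv\rangle\ge\tfrac12\|Xv\|^2.$$
Thus $\|Xv\|\le2\|Wv\|$, and $\|v\|\le\|Wv\|+\lambda_1\|Xv\|\le\kappa\|Wv\|$.

By Jensen's inequality, (2.1) is preserved by Gaussian averaging along $E$. Differentiating the averaged inequality shows that $Df_s\in\mathcal C$. By convexity, $f_s(v)-f_s(v')=W(v-v')$ for some $W\in\mathcal C$, which gives both Lipschitz bounds. The image of $f_s$ is open and closed, so $f_s$ is onto. The last estimate holds because $f$ is $\kappa$-Lipschitz. □

Let $F$ be a bijection of $E$ with $F(0)=0$, such that $F$ and $F^{-1}$ are $\kappa$-Lipschitz. Given $W\in\mathcal C$ and $\omega_0\in E$, the *orbit* of $F$ is defined by
$$F(h_j)=\omega_j,\qquad\omega_{j+1}=\omega_j-Wh_j\qquad(0\le j\le L).$$

**Lemma 2.6.** *Put $K=(2\kappa)^{2L+1}$. The orbit satisfies $\|h_j\|\le K\|\omega_0\|$. Let $l\le L$, and suppose that $\omega_0'=\omega_0$, that $\omega'_{j+1}=\omega'_j-Wh'_j$, and that $\|F(h'_j)-\omega'_j\|\le\delta$ for $j\le l$. Then*
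$$\|h_j-h'_j\|+\|\omega_j-\omega'_j\|\le K\delta\qquad(j\le l).$$

*Proof.* Put $o_j=\|\omega_j-\omega_j'\|+\delta$. Then $o_0=\delta$, $\|h_j-h_j'\|\le\kappa o_j$ and $o_{j+1}\le(1+\kappa^2)o_j$. Likewise, $\|h_j\|\le\kappa\|\omega_j\|$ and $\|\omega_{j+1}\|\le(1+\kappa^2)\|\omega_j\|$. □

## 3. Main result

We first state the hypotheses and the algorithm. The upper bounds follow, and then the lower bounds.

**Assumption 3.1.** *The operator $A$ is monotone and satisfies (1.2). The vector $b$ satisfies (1.3). The mapping $B$ is maximal monotone and does not depend on the noise.*

**Assumption 3.2.** *For each $n\in\{n_0,2n_0,4n_0,\dots\}$, positive integers $L,m$ and a number $q\in(0,1)$ are chosen so that*

(P1) $L=O(\log\log n)$ *and* $q^L\le n^{-7}$;

(P2) $\lambda_m>0$, $\lambda_{m+1}\le1/2$ *and* $\log m+\log^+(1/\lambda_m)=O(\log^2n)$;

(P3) $nq^2\ge(1+\mathcal E)\exp\sqrt{\log n}$.

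These conditions imply $q\ge n^{-1/2}$, $L\ge14$ and $\mathcal E\le n$. Put
$$T=\lceil\log^3n\rceil,\qquad\vartheta=n^6q^L\le1/n.$$
Let $p$ and $S$ be the least positive integers such that
$$\lambda_{m+1}^p\le n^{-2L},\qquad2^{-S}\le\vartheta^Tn^{-10}/m. \tag{3.1}$$

We write $X\lesssim Y$ for $X\le(\log n)^CY$, where $C$ depends only on $\kappa$ and the constants in (P1) and (P2). Thus $L,T,p,S,K\lesssim1$. The integer $n_0$ is taken sufficiently large in terms of the same constants.

The algorithm runs in stages $k>n_0$. *Epoch $n$* consists of the stages $n<k\le2n$, all of which use the parameters attached to $n$.

**Algorithm 3.3.** *Secant splitting with gradually revealed data.*

**Step 0.** Put $\tau_{n_0}=1$ and $\tau_k=2^{-S}\tau_{k-1}$. Draw independent centred Gaussian vectors $\Delta_k\in E$ with covariance $(\tau_{k-1}^2-\tau_k^2)I$, where $S$ and $E$ belong to the epoch of $k$. Define
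$$b_k=b-\sum_{l>k}\Delta_l.$$
Set $x=0$ and $k=n_0+1$. The initial output is $0$.

**Step 1.** If stage $k$ begins an epoch, set $W=I$. Put $c=b_k$ and $r=n^{-6}\tau_{k-1}$. Use Lemma 2.2 to replace $x$ by a point within $r$ of $Rc$. This point becomes the current output.

**Step 2.** Let $\Psi_w(z)=J(w+Qc-QAz)$. Perform the following *sweep* $T$ times.

Draw a fresh standard Gaussian $\xi\in E$ and put $w_0=Pc-PAx+n^2r\Lambda\xi$. For $j=0,\dots,L$, compute
$$\begin{cases}x_j=\Psi_{w_j}^{\,p}(x),\\ g_j=w_j+PAx_j-Pc,\\ w_{j+1}=w_j-Wg_j,\end{cases}$$
and test whether $\|g_j\|\le\rho_j:=n^5q^jr$. If all tests pass, set $x\leftarrow x_L$ and $r\leftarrow\vartheta r$.

At the first violated test the stage *fails*. If the index of that test is $j\ge1$, put $y=g_j-g_{j-1}$ and $\nu=2\kappa^2\rho_{j-1}$, and update
$$W\leftarrow\Pi_{\mathcal C}\big(W-\nu^{-2}(Wg_j)y^{\mathsf T}\big), \tag{3.2}$$
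where $\Pi_{\mathcal C}$ is the projection in the norm $\|\cdot\|_2$. After a failure, go directly to Step 3.

**Step 3.** Increase $k$ by one and return to Step 1.

**Remark 3.4.** We have $\tau_k\le2^{n_0-k}$. In the epoch of $k$, (P2) and (1.3) give $m+\sum_{j\le m}\sigma_j^{-2}\le e^{O(\log^2k)}$. Hence $\sum_k\Delta_k$ converges almost surely, and its sum almost surely satisfies the hypothesis of Lemma 2.3(iii).

Conditionally on the algorithm's random choices, $b_{n_0}$ therefore has a law equivalent to that of $b$. To prove almost sure statements, we may thus assume that $b_{n_0}$ is independent of all these choices, and that $b=b_{n_0}+\sum_k\Delta_k$. We do so until the end of the proof of Theorem 3.8.

Let $\mathcal G_k$ be generated by $b_{n_0}$, the increments $\Delta_l$ with $l\le k$, and the sweep vectors of the stages up to $k$. The state after stage $k$ is $\mathcal G_k$-measurable, and $\Delta_k$ is independent of $\mathcal G_{k-1}$. Within an epoch $Qb_k$ is constant, so the map $f$ of (2.3) is fixed.

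The map $\Psi_w$ is a contraction with factor $\lambda_{m+1}\le1/2$. Its fixed point $x(w)$ is $2$-Lipschitz in $w$. Hence the exact residual
$$h(w)=w+PAx(w)-Pc$$
is $\kappa$-Lipschitz. The fixed point equation gives
$$x(w)=R(c+h(w)),\qquad w=f(Pc+h(w)). \tag{3.3}$$
At $w^c=f(Pc)$ we have $x(w^c)=Rc$ and $h(w^c)=0$.

**Lemma 3.5.** *Every sweep starts with $\|x-Rc\|\le r$, and this inequality holds again after a successful sweep. Given the past, test $0$ fails with probability at most $n^{-3}$. If it passes, then every computed index satisfies*
$$\|g_j-h(w_j)\|\le n^{-3}\rho_L. \tag{3.4}$$
*In (3.2) one has $\|y\|\le\nu$.*

*Proof.* Suppose $\|x-Rc\|\le r$, as is the case after Step 1. By (3.1) and (3.3),
$$\|x_j-x(w_j)\|\le n^{-2L}\big(r+\|h(w_j)\|\big),\qquad\|g_j-h(w_j)\|\le\kappa\|x_j-x(w_j)\|. \tag{3.5}$$
Since $\rho_L\ge n^{-L/2}\rho_0$, both left sides are at most $n^{-3}\rho_L$ whenever $\|h(w_j)\|\le3\kappa^2\rho_0$.

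If test $j$ passes, (3.5) gives $\|h(w_j)\|\le2\rho_0$. Then
$$\|h(w_{j+1})\|\le2\rho_0+\kappa\|Wg_j\|\le3\kappa^2\rho_0.$$
This proves (3.4). It also gives $\|y\|\le\kappa^2\rho_{j-1}+2n^{-3}\rho_L\le\nu$ at an update.

After a successful sweep,
$$\|x_L-Rc\|\le\|x_L-x(w_L)\|+\|h(w_L)\|\le2\rho_L\le\vartheta r.$$

Finally, $\mathbb P(\|\Lambda\xi\|>n^2)\le\mathcal E/n^4\le n^{-3}$. Outside this event, $\|h(w_0)\|\le\kappa(\lambda_1+n^4)r\le\rho_0/2$, and test $0$ passes by (3.5). □

The iterates depend on the random data, so they might concentrate where $f$ is far from affine. The next lemma shows that they do not. Its proof runs the same iteration on a sequence of smoothed problems. This exhibits each iterate as the endpoint of a Gaussian walk with a small predictable drift.

**Lemma 3.6.** *Fix $f$ as in (2.3), $W\in\mathcal C$, $z_0\in E$, $s_0>0$, and $\omega_0\in E$ with $\|\omega_0\|\le n^{-2}s_0$. Put $s_i=2^{-i}s_0$. Let $z_S-z_0$ be centred Gaussian in $E$ with covariance $(s_0^2-s_S^2)I$, and set*
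$$M=Df_{s_0}(z_0),\qquad\beta^2=\mathbb E\|Df_{s_S}(z_S)-M\|_2^2+n^{-2}.$$
*Let $(h_j,\omega_j)$ be the orbit of $h\mapsto f_{s_S}(z_S+h)-f_{s_S}(z_S)$. Then, for $j\le L$ and $s_S\le\rho\le s_0$,*
$$\mathbb E\Big[\min\Big\{1,\frac{\|\omega_j-Mh_j\|^2}{\rho^2}\Big\}\mathbf 1_{\{\|h_j\|\le\rho\}}\Big]\lesssim\beta^2 .$$

*Proof.* Realize $z_S$ as the endpoint of a walk $z_0,\dots,z_S$ whose increments $z_{i+1}-z_i$ are independent centred Gaussians with covariance $\frac34s_i^2I$. Let $\{\mathcal F_i\}$ be its filtration. Put
$$u_i(v)=f_{s_i}(v)-Mv,\qquad F^i(h)=f_{s_i}(z_i+h)-f_{s_i}(z_i).$$
The sequence $Du_i(z_i)$ is a martingale. Therefore
$$\mathbb E\|Du_i(z_i)\|_2^2\le\beta^2\qquad(i\le S). \tag{3.6}$$

Let $(h_j^i,\omega_j^i)$ be the orbit of $F^i$ from $\omega_0$. It is $\mathcal F_i$-measurable, and for $i=S$ it is the orbit in the statement. Set $\eta=(\sqrt S\log n)^{-1}$ and
$$d_i=\max_{j\le L}\big(\|h_j^{i+1}-h_j^i\|+\|\omega_j^{i+1}-\omega_j^i\|\big),\qquad\Omega_i=\{d_l\le\eta s_l\text{ for all }l<i\}\in\mathcal F_i.$$

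Define
$$G_i(h)=u_{i+1}(z_{i+1}+h)-u_i(z_i+h).$$
For $\mathcal F_i$-measurable $h$, this vector has conditional mean zero. Lemma 2.3(i) gives
$$\mathbb E\big[\|G_i(h)\|^2\mid\mathcal F_i\big]\le s_i^2\,\mathbb E\big[\|Du_{i+1}(z_{i+1}+h)\|_2^2\mid\mathcal F_i\big]. \tag{3.7}$$
Moreover, $F^{i+1}(h)-F^i(h)=G_i(h)-G_i(0)$. Regarding the orbit of $F^i$ as an approximate orbit of $F^{i+1}$, we obtain from Lemma 2.6
$$d_i\le K\max_{j\le L}\|G_i(h_j^i)-G_i(0)\|. \tag{3.8}$$

Fix $j$. Put $v_0=h_j^0$ and $v_l=(h_j^l-h_j^{l-1})\mathbf 1_{\Omega_l}$ for $l\ge1$. Each $v_l$ is $\mathcal F_l$-measurable and satisfies $\|v_l\|\le2\eta s_l$. For $l=0$ this follows from $\|h_j^0\|\le Kn^{-2}s_0$. On $\Omega_i$,
$$z_{i+1}+h_j^i=z_0+\sum_{l=0}^i\big(z_{l+1}-z_l+v_l\big).$$
The normalized drift satisfies
$$\sum_{l<S}\frac{\|v_l\|^2}{\frac34s_l^2}\le\frac9{\log^2n}.$$
Since $\|Du_{i+1}\|_2^2\le4\mathcal E\le4n$ everywhere, Lemma 2.4 and (3.6) yield
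$$\mathbb E\big[\|Du_{i+1}(z_{i+1}+h_j^i)\|_2^2\mathbf 1_{\Omega_i}\big]\le5\beta^2+4ne^{-(\log n)^2/18}\le6\beta^2.$$
Combining this with (3.6)–(3.8) and Markov's inequality, we get
$$\mathbb E[d_i^2\mathbf 1_{\Omega_i}]\lesssim s_i^2\beta^2,\qquad\mathbb P(\Omega_S^c)\le\sum_{i<S}\frac{\mathbb E[d_i^2\mathbf 1_{\Omega_i}]}{\eta^2s_i^2}\lesssim\beta^2. \tag{3.9}$$

Now choose $i<S$ with $s_i/2\le\rho\le s_i$, and let $\Omega=\Omega_S\cap\{\|h_j\|\le\rho\}$. On $\Omega$ we have $\|h_j^i\|\le\rho+2\eta s_i\le2s_i$.

For $\|h\|\le2s_i$, let $\phi_h$ be the likelihood ratio that shifts $z_{i+1}-z_i$ by $h$. By Lemma 2.3(ii), $\mathbb E\phi_h^2\le e^6$. Also,
$$u_i(z_i+h)-u_i(z_i)=\mathbb E[G_i(0)\phi_h\mid\mathcal F_i].$$
The Cauchy–Schwarz inequality therefore gives, on $\Omega$,
$$\|\omega_j^i-Mh_j^i\|^2=\|u_i(z_i+h_j^i)-u_i(z_i)\|^2\le e^6\,\mathbb E\big[\|G_i(0)\|^2\mid\mathcal F_i\big].$$
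By (3.6) and (3.7), the right side has mean at most $e^6s_i^2\beta^2$. Finally,
$$\|\omega_j-Mh_j\|\le\|\omega_j^i-Mh_j^i\|+\kappa\sum_{l=i}^{S-1}d_l.$$
Minkowski's inequality and (3.9) now give $\mathbb E[\|\omega_j-Mh_j\|^2\mathbf 1_\Omega]\lesssim\rho^2\beta^2$. The event $\Omega_S^c$ contributes at most its probability, which is bounded in (3.9). □

**Lemma 3.7.** *The expected number of failed stages in epoch $n$ is $\lesssim(1+\mathcal E)/q^2$.*

*Proof.* For $n\le k\le2n$, put $M_k=Df_{\tau_k}(Pb_k)$. This is a $\{\mathcal G_k\}$-martingale with values in $\mathcal C$. Its increments $D_k=M_k-M_{k-1}$ satisfy
$$\sum_{k=n+1}^{2n}\mathbb E\|D_k\|_2^2\le\mathbb E\|M_{2n}-I\|_2^2\le\mathcal E. \tag{3.10}$$
Let $W_k$ be the matrix after stage $k$, with $W_n=I$.

Suppose that stage $k$ makes an update at index $j$. Put $v=w_j-w_{j-1}$ and
$$a_k=\|W_{k-1}y-v\|/\nu,\qquad\delta_k=\|M_{k-1}y-v\|/\nu.$$
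If there is no update, put $a_k=\delta_k=0$. At an update, $W_{k-1}y-v=W_{k-1}g_j$ and $\|g_j\|>q\rho_{j-1}$. Lemmas 2.5 and 3.5 then give
$$a_k\ge q/(2\kappa^3),\qquad\delta_k\le2\kappa. \tag{3.11}$$

We first prove that
$$\mathbb E\delta_k^2\lesssim\mathbb E\|D_k\|_2^2+n^{-2}. \tag{3.12}$$
Condition on $\mathcal G_{k-1}$, write $M=M_{k-1}$, and fix one of the $T$ sweeps. Its radius $r$ is deterministic. If the sweep is executed, then
$$w_0-w^c=PA(Rc-x)+n^2r\Lambda\xi=n^2r\Lambda\xi',$$
where $\xi'-\xi\in E$ is determined before $\xi$ is drawn and has norm at most $n^{-2}$. If the sweep is not executed, let $\xi'=\xi$ be a fresh standard Gaussian vector. By Lemma 2.3(ii), the law of $(\Delta_k,\xi')$ is within $n^{-2}$ in total variation of the law of the independent pair $(\Delta_k,\xi)$.

Let $(h_l,\omega_l)$ be the orbit of $F(h)=f_{\tau_k}(Pc+h)-f_{\tau_k}(Pc)$, with matrix $W_{k-1}$ and $\omega_0=n^2r\Lambda\xi'$. Put $\varrho_j=4\kappa^2\rho_{j-1}$ and
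$$Y=\sum_{j=1}^L\ \sum_{l\in\{j-1,j\}}\min\Big\{1,\frac{\|\omega_l-Mh_l\|^2}{\varrho_j^2}\Big\}\mathbf 1_{\{\|h_l\|\le\varrho_j\}}.$$
This is a function of $(\Delta_k,\xi')$, bounded by $2L$.

We have $\rho_0\le\tau_{k-1}/n$ and $\rho_L\ge\vartheta^Tn^{-7}\tau_{k-1}$. By (3.1), it follows that
$$\sqrt m\,\tau_k\le n^{-3}\rho_L,\qquad\tau_k\le\varrho_j\le\tau_{k-1}. \tag{3.13}$$
Replace $\xi'$ by $\xi$ and discard the event $\|\Lambda\xi\|>n^2$. Then $\|\omega_0\|\le n^4r\le n^{-2}\tau_{k-1}$. Lemma 3.6, applied conditionally on $\xi$ with $s_0=\tau_{k-1}$, gives
$$\mathbb E[Y\mid\mathcal G_{k-1}]\lesssim\mathbb E[\|D_k\|_2^2\mid\mathcal G_{k-1}]+n^{-2}.$$

Suppose now that this sweep makes an update at index $j$. By (3.3), (3.4), (3.13) and Lemma 2.5,
$$\|F(g_l)-(w_l-w^c)\|\le3\kappa n^{-3}\rho_L\qquad(l\le j).$$
By Lemma 2.6, $(g_l,w_l-w^c)$ is within $n^{-2}\rho_L$ of $(h_l,\omega_l)$. Since $\|g_{j-1}\|\le\rho_{j-1}$ and $\|y\|\le\nu$, both $h_{j-1}$ and $h_j$ have norm at most $\varrho_j$. Moreover, $v-My$ differs from
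$$(\omega_j-Mh_j)-(\omega_{j-1}-Mh_{j-1})$$
by at most $2\kappa n^{-2}\rho_L$. Together with $\delta_k\le2\kappa$, this gives $\delta_k^2\lesssim Y+n^{-2}$. Summing over the $T$ sweeps proves (3.12).

Next we use the update rule. The projection in (3.2) is nonexpansive and $\|y\|\le\nu$. Hence $\|W_k-W_{k-1}\|_2\le a_k$, and expanding the square gives
$$\begin{aligned}\|W_k-M_{k-1}\|_2^2&\le\|W_{k-1}-M_{k-1}\|_2^2-a_k^2+2a_k\delta_k\\&\le\|W_{k-1}-M_{k-1}\|_2^2-\tfrac12a_k^2+2\delta_k^2.\end{aligned}$$
The inner product $\langle W_{k-1}-M_{k-1},D_k\rangle$ has mean zero, while
$$2|\langle W_k-W_{k-1},D_k\rangle|\le\tfrac14a_k^2+4\|D_k\|_2^2.$$
Therefore
$$\mathbb E\|W_k-M_k\|_2^2\le\mathbb E\|W_{k-1}-M_{k-1}\|_2^2-\tfrac14\mathbb Ea_k^2+2\mathbb E\delta_k^2+5\mathbb E\|D_k\|_2^2.$$
Sum over the epoch. Since $\|I-M_n\|_2^2\le\mathcal E$, inequalities (3.10) and (3.12) give $\sum_k\mathbb Ea_k^2\lesssim1+\mathcal E$.

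By (3.11), the expected number of updates is $\lesssim(1+\mathcal E)/q^2$. Failures of test $0$ add at most $Tn^{-2}$. □

**Theorem 3.8.** *Let Assumptions 3.1 and 3.2 hold, and put*
$$\Gamma_n=\frac{\log(1/\vartheta)}{(L+1)p}.$$
*If $\Gamma_n\to\infty$, then Algorithm 3.3 satisfies $\varepsilon_N^{1/N}\to0$ almost surely. If $\liminf\Gamma_n/\log n\ge\alpha>0$, then $\varepsilon_N\le N^{-(\alpha-o(1))N}$ almost surely.*

*Proof.* We use Lemma 3.7, (P3), Markov's inequality and the Borel–Cantelli lemma along $n=2^sn_0$. Almost surely, every sufficiently late epoch has at most $n\exp(-\frac12\sqrt{\log n})$ failed stages, and all its increments satisfy $\|\Delta_k\|\le n\sqrt m\,\tau_{k-1}$. In particular,
$$\|b-b_k\|\le e^{O(\log^2k)}\tau_k. \tag{3.14}$$

After a successful stage $k$, Lemma 3.5 and the minimality of $S$ give $\|x-Rb_k\|\le2n^4m\tau_k$. After a failed stage, $\|x-Rb_k\|\le2^S\tau_k$. By Lemma 2.2, the next Step 1 costs $O(\log^2k)$ evaluations, plus $O(S)$ after a failure. The extra cost of all failures in epoch $n$ is thus $o(n)$.

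Let $N_k$ be the number of evaluations made by the end of stage $k$. Let $c_l$ and $\Gamma(l)$ be the values of $T(L+1)p$ and $\Gamma_n$ at stage $l$, and put $C_k=\sum_{n_0<l\le k}c_l$. Since $T\ge\log^3n$ and $c_l$ is polylogarithmic in $l$,
$$N_{k+1}\le(1+o(1))C_{k-1},\qquad C_k=k^{1+o(1)}.$$
For $N_k\le N<N_{k+1}$, Step 1 and (3.14) give $\varepsilon_N\le e^{O(\log^2k)}\tau_{k-1}$. Since $2^{-S}\le\vartheta^T$,
$$\log(1/\varepsilon_N)\ge\sum_{n_0<l<k}\Gamma(l)c_l-O(\log^2k).$$
For each fixed $\epsilon\in(0,1)$, the stages $l\le k^{1-\epsilon}$ carry a vanishing fraction of $C_{k-1}$. Also $N\le(1+o(1))C_{k-1}$ and $\log N\le(1+o(1))\log k$. Both assertions follow. □

We turn to the lower bounds. Part (a) below uses Gaussian conditioning on matrix-vector queries, as in [4]. Part (b) is an elementary scalar construction, a randomized version of the nested-interval adversaries of [15].

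**Theorem 3.9.** *Let $A$ be monotone and satisfy (1.2), let $b$ satisfy (1.3), and fix any method.*

(a) *There is a maximal monotone $B$ with linear resolvent such that, almost surely, for all sufficiently large powers of two $N$,*
$$\varepsilon_N\ge\Big(\frac{\lambda_{8N}}{128\kappa}\Big)^{N+1+C_0}.$$

(b) *There is a maximal monotone $B$ such that $\varepsilon_N\ge N^{-(1/2+o(1))N}$ almost surely. If $A$ is self-adjoint, $B$ can be taken to be a subdifferential.*

*Proof.* Put $Vx=\sum_j\langle x,e_j\rangle e_j'$, so that $AV=\Lambda$. For a $(2\kappa)^{-1}$-Lipschitz map $\Phi:H\to H$, define
$$Jz=\tfrac12z+V\Phi(\zeta),\qquad\zeta=(I+\tfrac12A)z.$$
Then $2J-I$ is nonexpansive, so $J$ is the resolvent of a maximal monotone mapping. One evaluation of $\Phi$ determines one evaluation of $J$.

The equation $z+AJz=b$, whose solution is $b-Ax^*$, becomes
$$\zeta+\Lambda\Phi(\zeta)=b.$$
Let $\zeta^*=(I+\frac12A)(b-Ax^*)$ and $\zeta_N=(I+\frac12A)(b-Ax^{(N)})$. Then
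$$\|\zeta_N-\zeta^*\|\le\kappa^2\varepsilon_N,\qquad\|\zeta_N+\Lambda\Phi(\zeta_N)-b\|\le2\kappa^2\varepsilon_N. \tag{3.15}$$
We choose $\Phi$ at random, independently of $b$ and of the method. Fubini's theorem then supplies a fixed $\Phi$.

(a) For $d=4,8,16,\dots$, let $U_d$ be a matrix on the block $\operatorname{span}\{e_j:d<j\le2d\}$ with independent $N(0,1/d)$ entries. Take these matrices independent. One has $\mathbb P(\|U_d\|>4)\le e^{-2d}$ by [7, Theorem II.13]. Let $\Phi$ act as $U_d/(8\kappa)$ on each block with $\|U_d\|\le4$, and as zero elsewhere.

Fix $d$ with $\lambda_{2d}>0$ and put $N=d/4$; if $\lambda_{2d}=0$ there is nothing to prove. Condition on $b$, the method's randomness and the other blocks. Run the method with $U_d$ untruncated, which changes nothing when $\|U_d\|\le4$. Treat $\zeta_N$ as query number $N+1$.

Choose orthonormal vectors $v_1,\dots,v_{N+1}$ in the block successively, so that $v_1,\dots,v_i$ span a space containing the block components of the first $i$ queries. Given $U_dv_1,\dots,U_dv_{i-1}$, the vector $v_i$ is determined and $U_dv_i$ has law $N(0,I/d)$.

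Let $b'$ be the block component of $b$, and put
$$G=I+\Lambda U_d/(8\kappa),\qquad Y_i=\operatorname{span}\{Gv_1,\dots,Gv_i\},\qquad r_i=\operatorname{dist}(b',Y_i).$$
Computing the area of a parallelogram in $Y_{i-1}^\perp$ in two ways gives
$$r_i\operatorname{dist}(Gv_i,Y_{i-1})=r_{i-1}\operatorname{dist}(Gv_i,Y_{i-1}+\mathbb Rb').$$
The distance on the left is at most $2$ when $\|U_d\|\le4$. The distance on the right is conditionally the norm of a Gaussian vector in dimension at least $d/2$, with covariance at least $\lambda_{2d}^2I/(64\kappa^2d)$. By Anderson's inequality [3], it is smaller than $\lambda_{2d}/(32\kappa)$ with probability at most
$$\mathbb P(\chi^2_{d/2}\le d/16)\le(e/8)^{d/4}.$$
Also $\mathbb P(\|b'\|<\sigma_{2d}/d)\le1/d$.

After a union bound over $i\le N+1$, the exceptional probabilities are summable over $d$. Hence, almost surely for large $d$, (3.15) gives
$$2\kappa^2\varepsilon_N\ge r_{N+1}\ge\frac{\sigma_{2d}}d\Big(\frac{\lambda_{2d}}{64\kappa}\Big)^{N+1}.$$
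Now use (1.3), absorbing the polynomial factors into $2^{-N}$.

(b) For $k\ge3$, put
$$a_k=\frac1{4\sqrt k\log k},\qquad d_k=2\lceil\sqrt k\log^2k\rceil,\qquad\ell_3=1,\qquad\ell_{k+1}=\ell_k/d_k.$$
Then $\sum_ka_k^2<\infty$, $a_kd_k\to\infty$ and $\ell_k=k^{-(1/2+o(1))k}$. The cells of level $k$ are the intervals $[i\ell_k,(i+1)\ell_k]$, $i\in\mathbb Z$. Attach to each cell $D$ an independent variable $U_D$, uniform on $[-1,1]$.

Start with $\Theta_3=0$. On a level-$k$ cell $D$ where $\Theta_k$ has slope $\pi$, define
$$\Theta_{k+1}(t)=\Theta_k(t)+a_kU_D(1-\pi^2)\operatorname{dist}(t,\partial D).$$
All slopes stay in $(-1,1)$, so $\Theta_k$ converges to a $1$-Lipschitz function $\Theta$.

Put $\epsilon=\lambda_1/(4\kappa)$ and $F=\mathrm{id}+\epsilon\Theta$. The function $\varphi=(F^{-1}-\mathrm{id})/\lambda_1$ is $(2\kappa)^{-1}$-Lipschitz. Take $\Phi(\zeta)=\varphi(\langle\zeta,e_1\rangle)e_1$. Then $\langle\zeta^*,e_1\rangle=F(t_*)$, where $t_*=\langle b,e_1\rangle$.

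If $A$ is self-adjoint, then $e_1'=e_1$. In that case $J$ acts separately on $\mathbb Re_1$ and, as $I/2$, on its complement, so $B$ is a subdifferential.

Let $D_k$ be the level-$k$ cell containing $t_*$, and let $\pi_k$ be the slope of $\Theta_k$ there. Given $b$, we have
$$1\pm\pi_{k+1}=(1\pm\pi_k)\big(1\pm\eta_k(1\mp\pi_k)\big),$$
where the $\eta_k$ are independent and uniform on $[-a_k,a_k]$. The martingale series $\sum_k\eta_k(1\mp\pi_k)$ converge, and their terms are square summable. Both products therefore have positive limits, so $\inf_k(1-\pi_k^2)>0$ almost surely.

Let $\mathcal F_k$ be generated by $b$, the method's randomness, and all $U_D$ except $U_{D_k},U_{D_{k+1}},\dots$. It determines the interval $X_k=F(D_k)$ and the function $\varphi$ outside $X_k$.

Let $\nu_k$ be the least $N$ for which either $\zeta_N$ or query $N+1$ to $\Phi$ has $e_1$-coordinate within $\ell_k$ of $X_k$. Put $\nu_k=\infty$ if there is no such $N$. The first $\nu_k$ queries avoid $X_k$, so $\nu_k$ and, when it is finite, these two coordinates are $\mathcal F_k$-measurable. The sequence $\{\nu_k\}$ is nondecreasing.

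Put $\theta_k=\operatorname{dist}(\min D_{k+1},\partial D_k)/\ell_k$. Given $\mathcal F_k$, the left endpoint of $X_{k+1}$ is uniform on an interval of length $2\epsilon a_k(1-\pi_k^2)\theta_k\ell_k$. Since $|X_{k+1}|\le2\ell_{k+1}$,
$$\mathbb P(\nu_{k+1}=\nu_k<\infty\mid\mathcal F_k)\le\min\Big\{1,\frac4{\epsilon a_kd_k(1-\pi_k^2)\theta_k}\Big\}. \tag{3.16}$$

Under Lebesgue measure on a unit cell, the positions of $D_{k+1}$ inside $D_k$ are independent and uniform. Since $t_*$ has a density, almost surely the set $\{k:\theta_k<\delta\}$ has upper density at most $2\delta$ for each rational $\delta>0$. Thus the Cesàro means of the right side of (3.16) tend to zero.

By the strong law for bounded martingale differences, the indices with $\nu_{k+1}=\nu_k<\infty$ have density zero. Hence $\nu_k\ge(1-o(1))k$. For $N<\nu_k$, (3.15) gives $\kappa^2\varepsilon_N>\ell_k$. This proves (b). □

*Proof of Theorem 1.2.* Suppose that $A$ is compact. Choose
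$$L=40,\qquad q=n^{-1/5},\qquad m=\min\big\{\lfloor\sqrt n\rfloor,\ \#\{j:\lambda_j>n^{-80}\}\big\}.$$
Then $\mathcal E\le\lambda_1^2\sqrt n$ and $\lambda_{m+1}\to0$, so Assumption 3.2 holds for large $n_0$. Here $p=o(\log n)$ and $\Gamma_n=2\log n/(41p)\to\infty$. If $\sum_j\lambda_j^t<\infty$, then $\lambda_j=O(j^{-1/t})$ and $p$ is bounded. Theorem 3.8 gives sufficiency in (i) and (ii).

Under the condition in (iii), we have $\lambda_j\le j^{-1/2+o(1)}$. Choose
$$m=\#\{j:\lambda_j>n^{-2L}\}.$$
Then $p=1$ and $m\le n^{5L}$ for large $n$. For each fixed $L$, it follows that $1+\mathcal E=n^{o(1)}$. We may therefore let $L\to\infty$ so slowly that $L=O(\log\log n)$ and $1+\mathcal E=n^{o(1)}$ still holds. Define $q$ by equality in (P3). Then $q=n^{-1/2+o(1)}$, Assumption 3.2 holds for large $n_0$, and
$$\Gamma_n=\frac{L\log(1/q)-6\log n}{L+1}=\Big(\frac12-o(1)\Big)\log n.$$
Theorem 3.8 gives sufficiency in (iii).

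Conversely, by Theorem 3.9(a), attainability of $\varepsilon_N^{1/N}\to0$ forces $\lambda_j\to0$. Attainability of $O(N^{-\alpha N})$ forces $\lambda_{8N}=O(N^{-\alpha})$ along powers of two, and hence $\lambda_j=O(j^{-\alpha})$ by monotonicity. This proves necessity in (i)–(iii). Part (iv) follows from Theorem 3.9(b). □

## 4. Applications

We now specialize Theorem 1.2 to the problems mentioned in the introduction.

### 4.1. Application to monotone variational inequality problems

Let $C\subset H$ be nonempty, closed and convex. Consider the problem
$$\text{find }x^*\in C\quad\text{such that}\quad\langle x^*+Ax^*-b,\,x-x^*\rangle\ge0\quad(x\in C). \tag{4.1}$$
This is (1.1) with $B$ the normal cone of $C$, and $J$ is the metric projection $P_C$.

**Theorem 4.1.** *Let $A\ne0$ be compact, linear and monotone, and let $b$ satisfy (1.3). With the parameters chosen in the proof of Theorem 1.2, Algorithm 3.3 solves (4.1) R-superlinearly in the number of projections, almost surely for every $C$. If $\sum_j\lambda_j^t<\infty$ for all $t>2$, the error after $N$ projections is almost surely at most $N^{-(1/2-o(1))N}$.*

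### 4.2. Application to convex minimization problems

Let $\mathcal K:H\to H$ be nonzero, compact and linear. Let $g$ be proper, convex and lower semicontinuous, and let $\psi$ be convex with $1$-Lipschitz gradient. Consider
$$\min_x\ \tfrac12\|x\|^2-\langle u,x\rangle+g(x)+\psi(\mathcal Kx-y). \tag{4.2}$$
The mapping $\nabla\psi$ is firmly nonexpansive, so it is the resolvent of a maximal monotone mapping $B'$. With $v=\nabla\psi(\mathcal Kx-y)$, the optimality condition becomes
$$(u,-y)\in(x,v)+(\mathcal K^*v,-\mathcal Kx)+\partial g(x)\times B'v.$$
This is (1.1) on $H\times H$. The linear part is skew, and its singular values are those of $\mathcal K$, each repeated twice. One resolvent evaluation consists of one proximal step for $g$ and one gradient of $\psi$.

If the pair $(u,-y)$ satisfies (1.3) for this linear part, then (4.2) is almost surely solved R-superlinearly. If $\mathcal K$ is also Hilbert–Schmidt, the rate of Theorem 1.2(iii) holds. Thus a nonlinear forward operator $x\mapsto\mathcal K^*\nabla\psi(\mathcal Kx-y)$ is covered as well.

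### 4.3. Application to image restoration problems

Let $H=L_2(\mathcal D)$ for a bounded domain $\mathcal D$. Let $\mathcal K\ne0$ be an integral operator with square-integrable kernel. One observes
$$y=\mathcal Kx^\dagger+\sigma\dot W,$$
where $\sigma>0$ and $\dot W$ is Gaussian white noise. For $\mu>0$, the restored image minimizes
$$\tfrac12\|\mathcal Kx\|^2-\langle\mathcal K^*y,x\rangle+\tfrac\mu2\|x\|^2+g(x). \tag{4.3}$$
The penalty $g$ is any proper, convex, lower semicontinuous function chosen independently of the noise. Examples are the $L_1$ norm and the total variation.

**Theorem 4.2.** *In this setting, for every $x^\dagger$ and $g$, Algorithm 3.3 with the parameters used for Theorem 1.2(iii) almost surely comes within $\epsilon$ of the minimizer of (4.3) after at most*
$$(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\qquad(\epsilon\to0)$$
*evaluations of $\operatorname{prox}_{g/\mu}$. No method that accesses $g$ only through this map achieves a constant smaller than $2$ for every $g$.*

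*Proof.* Take $A=\mathcal K^*\mathcal K/\mu$, $B=\partial g/\mu$ and $b=\mathcal K^*y/\mu$. Then $\sum_j\lambda_j<\infty$, and (1.3) holds with $\sigma_j=\sigma\sqrt{\lambda_j/\mu}$ and $C_0=1/2$. Apply Theorem 1.2(iii) and Theorem 3.9(b), and invert the rates. □

### 4.4. An example in $L_2([0,1])$

For $0<a\le1$, let
$$(Ax)(t)=\int_0^t(t-s)^{a-1}x(s)\,ds.$$
The kernel is nonnegative, nonincreasing and convex, so $A$ is monotone. Its singular values are of exact order $j^{-a}$ [19]. Let $b$ satisfy (1.3).

By Theorem 1.2, a rate $O(N^{-\alpha N})$ with some $\alpha>0$ is attainable for every $a$. The supremum of the attainable exponents equals $1/2$ exactly when $a\ge1/2$, so the transition occurs at the classical Abel operator.

For $a<1/2$, Theorem 3.9(a) shows that this supremum is at most $a$. The first parameter choice in the proof of Theorem 1.2 gives $p\le2+160/a$ for large $n$, so the supremum is at least $a/(41(a+80))$. Its exact value in this range is not determined here.

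## References

[1] A. Adamu, J. Deepho, A.H. Ibrahim and A.B. Abubakar, *Approximation of zeros of sum of monotone mappings with applications to variational inequality and image restoration problems*, Nonlinear Funct. Anal. Appl., **26**(2) (2021), 411–432.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] V.I. Bogachev, *Gaussian Measures*, Amer. Math. Soc., 1998.

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, Proc. Conference on Learning Theory, 2020.

[5] C.G. Broyden, *A class of methods for solving nonlinear simultaneous equations*, Math. Comp., **19** (1965), 577–593.

[6] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[7] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

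[8] J.R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., **95** (1985), 21–31.

[9] R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal., **23** (2013), 532–569.

[10] A. Griewank, *The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces*, SIAM J. Numer. Anal., **24** (1987), 684–705.

[11] M. Hintermüller, K. Ito and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., **13** (2002), 865–888.

[12] U. Jang and E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947, 2026.

[13] R. Jiang and A. Mokhtari, *Online learning guided quasi-Newton methods with global non-asymptotic convergence*, arXiv:2410.02626, 2024.

[14] P.L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., **16** (1979), 964–979.

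[15] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., **58** (1993), 353–367.

[17] D.A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, **51** (2004), 385–463.

[18] A. Themelis and P. Patrinos, *SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators*, IEEE Trans. Automat. Control, **64** (2019), 4875–4890.

[19] V.K. Tuan and R. Gorenflo, *Asymptotics of singular values of fractional integral operators*, Inverse Problems, **10** (1994), 949–955.

[20] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., **13** (2002), 805–841.

[21] R. Winther, *Some superlinear convergence results for the conjugate gradient method*, SIAM J. Numer. Anal., **17** (1980), 14–17.
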